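# A Rank Count for the Identifiability of Bifactor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Guo, Xu, Ying and Zhang (2021) determined exactly when the standard bifactor model is identifiable. This note gives a simpler proof of their theorem, for both linear and probit responses and with no genericity assumption. Their two alternative conditions merge into a single count that must reach three. The count is sufficient because a difference of two rank-one matrices has rank at most two. In the proof of necessity, one determinant identity replaces the classification of degenerate loading matrices.

## 1. Introduction

The bifactor model (Holzinger and Swineford, 1937) divides the items of a test into testlets. One general factor acts on all items, and each testlet has a further factor of its own. A probit link adapts the model to binary responses (Gibbons and Hedeker, 1992). In either version, the loadings can be estimated consistently only if the response distribution determines them.

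With a single factor, this happens exactly when at least three loadings are nonzero (Anderson and Rubin, 1956). Fang et al. (2021, Theorems 1 and 6) found the corresponding criterion for the bifactor model. Their proof separates seven cases and is carried out once for each response type. Its hardest case rests on a list of the shapes that a degenerate testlet can take.

Later work addresses neighbouring questions. Qiao, Chen and Ying (2024, 2025) give sufficient conditions for recovering an unknown bifactor or hierarchical structure. Sturma et al. (2025) give sufficient conditions for generic identifiability of sparse factor models. Cui and Xu (2026) treat block designs in which the factor scores are parameters. I know of no second proof of the exact criterion of Fang et al.

The proof given here uses two short lemmas of linear algebra. If two sets of general loadings $\mathbf a,\mathbf a'$ fit the same distribution, then $\mathbf a\mathbf a^T-\mathbf a'\mathbf a'^T$ is block diagonal and has rank at most two. Unless $\mathbf a'=\pm\mathbf a$, the conditions of the theorem force the ranks of its blocks to sum to at least three. When the conditions fail, one of three explicit perturbations preserves the distribution.

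Sections 2 and 3 state the results for linear and dichotomous responses. Section 4 compares the argument with earlier ones, and Section 5 discusses its scope. Complete proofs are in the Appendix.

## 2. Linear Bifactor Model

Let the items $1,\dots,J$ be partitioned into known nonempty testlets $\mathcal B_1,\dots,\mathcal B_G$. The response to item $j\in\mathcal B_g$ is
$$
Y_j=d_j+a_j\eta_0+b_j\eta_g+\epsilon_j. \tag{2.1}
$$
The factors $\eta_0,\dots,\eta_G\sim N(0,1)$ and the errors $\epsilon_j\sim N(0,\lambda_j)$, $\lambda_j>0$, are mutually independent.

Write $\mathbf a=(a_1,\dots,a_J)^T$. Let $\mathbf a_g$ and $\mathbf b_g$ collect the general and specific loadings of the items in $\mathcal B_g$, and put $\bar A_g=(\mathbf a_g,\mathbf b_g)$. The loading matrix $A$ has columns $0,\dots,G$. Its row $j\in\mathcal B_g$ has $a_j$ in column $0$, $b_j$ in column $g$, and zeros elsewhere. Then
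$$
Y\sim N(\mathbf d,\,AA^T+\Lambda),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_J).
$$
By convention, the first nonzero entry of each nonzero column of $A$ is positive. Any $a_j$ or $b_j$ may vanish, both at the true parameter and at a competing one.

**Definition 1.** The model is *identifiable* at a parameter value if no other parameter value gives the same distribution of $Y$.

The criterion involves three kinds of sets.

- $\mathcal Q_g=\{j\in\mathcal B_g: b_j\ne0\}$ contains the items that measure the $g$th specific factor.
- $\mathcal H_1=\{g:\mathbf a_g\ne\mathbf 0\}$ contains the testlets that measure the general factor.
- $\mathcal H_2$ contains the testlets $g$ for which the rows of $\bar A_g$ can be split into two disjoint submatrices, each of rank two.

**Theorem 1** (Fang et al., 2021). *The linear bifactor model is identifiable at $(A,\mathbf d,\Lambda)$ if and only if one of the following holds.*

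- **P1.** *$|\mathcal Q_g|\ge3$ for every $g$, and $|\mathcal H_1|\ge3$.*
- **P2.** *$|\mathcal Q_g|\ge3$ for every $g$, $|\mathcal H_1|=2$, and $|\mathcal H_2|\ge1$.*

Since $\mathcal H_2\subseteq\mathcal H_1$, the statement "P1 or P2" is equivalent to
$$
|\mathcal Q_g|\ge3\ \text{ for every } g,\qquad\text{and}\qquad|\mathcal H_1|+|\mathcal H_2|\ge3. \tag{P}
$$
Thus every factor needs three indicators, where a testlet counts as zero, one or two indicators of the general factor.

To isolate the algebra, say that a bifactor loading matrix $A'$ *matches* $A$ if $A'A'^T$ and $AA^T$ agree off the diagonal. This means that
$$
a_i'a_j'=a_ia_j\qquad\text{for } i,j \text{ in different testlets}, \tag{2.2}
$$
$$
a_i'a_j'+b_i'b_j'=a_ia_j+b_ib_j\qquad\text{for } i\ne j \text{ in the same testlet}. \tag{2.3}
$$
Theorem 1 will follow from the next statement, in which no sign convention is imposed.

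**Proposition 1.**

*(a) If (P) holds, every $A'$ that matches $A$ equals $A$ up to column signs.*

*(b) If (P) fails, there are matrices $A'\ne A$ that match $A$ and are arbitrarily close to $A$.*

**Example 1.** Take two testlets with all $a_j=1$ and $\mathbf b_2=(1,1,1)^T$. If $\mathbf b_1=(1,1,2,2)^T$, then $|\mathcal H_1|+|\mathcal H_2|=3$ and the model is identifiable. If $\mathbf b_1=(1,2,2,2)^T$, every independent pair of rows of $\bar A_1$ contains the first row. The count drops to two, and identifiability is lost.

## 3. Extension to Dichotomous Responses

In the probit bifactor model, the responses are binary and are independent given the factors, with
$$
P(Y_j=1\mid\eta_0,\dots,\eta_G)=\Phi(d_j+a_j\eta_0+b_j\eta_g),\qquad j\in\mathcal B_g. \tag{3.1}
$$
Here $\Phi$ is the standard normal distribution function. The factor distribution and the sign convention are those of Section 2.

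**Theorem 2** (Fang et al., 2021). *The probit bifactor model is identifiable at $(A,\mathbf d)$ if and only if P1 or P2 holds.*

This also follows from Proposition 1, applied after the rows of $A$ are rescaled.

## 4. Remarks

### 4.1 Comparison with the original proof

Several ingredients come from Fang et al. These are the three kinds of perturbation used for necessity, the comparison of rank two with rank one behind Lemma 2(a), and the probit rescaling. The simplification lies in two places.

*Sufficiency.* The original proof treats P1 and P2 separately and then recovers the specific loadings. Here one rank inequality covers P1 and P2 together and explains the threshold of three. The same lemma then gives the specific loadings.

*Necessity.* In its Case 2.c, the original proof asserts that the relevant testlets outside $\mathcal H_2$ have one of two forms. It reduces each form to three items and solves the equations for those items. A full verification must establish that list and check the reduction for both forms. Here identity (A.2) verifies a single formula for all items at once. Proportional rows, zero rows and testlets with only one nonzero general loading need no separate treatment.

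### 4.2 Connections

The left side of (A.2) is a tetrad difference. The square-root formula in Lemma 2(b) is the classical one for recovering a single factor when the tetrad differences vanish (Spearman, 1927; Anderson and Rubin, 1956). The observation used here is that $g\notin\mathcal H_2$ is exactly Spearman's vanishing condition for $\mathbf b_g\mathbf b_g^T+t\,\mathbf a_g\mathbf a_g^T$, for any $t\ne0$.

When $|\mathcal H_1|\ge3$, recovery of the general loadings is an instance of the odd-cycle criterion for one factor with correlated residuals (Stanghellini, 1997; Vicard, 2000). That criterion does not use the structure within testlets, so it does not cover P2. None of these results is assumed in the Appendix.

## 5. Discussion

Both theorems reduce to one statement about the off-diagonal entries of $AA^T$. Positivity of the unique variances is used only to leave room for small perturbations, as in the original proof. The rank count relies on the general factor being the only source of covariance between testlets. It therefore does not cover the separate results of Fang et al. on correlated specific factors and two-tier models.

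## Appendix. Proofs for Standard Bifactor Models

**Lemma 1.** *Let $\mathbf x,\mathbf y\in\mathbb R^n$ with $\mathbf y\ne\pm\mathbf x$. Then $E=\mathbf x\mathbf x^T-\mathbf y\mathbf y^T$ has rank at most two, and its column space contains $\mathbf x$.*

*Proof.* The rank bound is clear. If $\mathbf x=c\mathbf y$, then $c^2\ne1$, so the column space of $E=(c^2-1)\mathbf y\mathbf y^T$ contains $\mathbf x$. Otherwise some $\mathbf z$ satisfies $\mathbf y^T\mathbf z=0$ and $\mathbf x^T\mathbf z=1$, and then $E\mathbf z=\mathbf x$. ∎

**Lemma 2.** *For a testlet $g$ and $t\in\mathbb R$, consider the following equations in real unknowns $x_j$:*
$$
x_ix_j=b_ib_j+t\,a_ia_j\qquad(i,j\in\mathcal B_g,\ i\ne j). \tag{A.1}
$$

*(a) If $g\in\mathcal H_2$ and $t\ne0$, there is no solution.*

*(b) If $g\notin\mathcal H_2$ and $|\mathcal Q_g|\ge3$, there is a solution $\mathbf x_g(t)$ for every $t$ near $0$, with $\mathbf x_g(t)\to\mathbf b_g$ as $t\to0$.*

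*Proof.* Put $m_{ij}=b_ib_j+t\,a_ia_j$ and $\Delta_{ij}=a_ib_j-a_jb_i$. Taking determinants in
$$
\begin{pmatrix}m_{ik}&m_{il}\\ m_{jk}&m_{jl}\end{pmatrix}
=\begin{pmatrix}a_i&b_i\\ a_j&b_j\end{pmatrix}
\begin{pmatrix}t&0\\0&1\end{pmatrix}
\begin{pmatrix}a_k&a_l\\ b_k&b_l\end{pmatrix}
$$
gives
$$
m_{ik}m_{jl}-m_{il}m_{jk}=t\,\Delta_{ij}\Delta_{kl}. \tag{A.2}
$$
A two-column matrix has rank two exactly when it has two independent rows. Hence $g\in\mathcal H_2$ if and only if $\Delta_{ij}\Delta_{kl}\ne0$ for some $i,j,k,l\in\mathcal B_g$ with $\{i,j\}\cap\{k,l\}=\emptyset$.

(a) For such indices the right side of (A.2) is nonzero. A solution of (A.1) would make the left side zero.

(b) In this case (A.2) gives
$$
m_{ik}m_{jl}=m_{il}m_{jk}\qquad\text{whenever }\{i,j\}\cap\{k,l\}=\emptyset, \tag{A.3}
$$
where $i=j$ or $k=l$ is allowed. Label three items of $\mathcal Q_g$ as $1,2,3$, and set
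$$
x_1=\operatorname{sign}(b_1)\sqrt{\frac{m_{12}m_{13}}{m_{23}}},\qquad x_j=\frac{m_{1j}}{x_1}\quad(j\ne1).
$$
As $t\to0$, we have $m_{23}\to b_2b_3\ne0$, and the radicand tends to $b_1^2>0$. So these numbers are defined for small $t$, and $x_j\to b_j$ for every $j$.

The equations in (A.1) that involve item 1 hold by construction. Any other pair can be named $i,j$ with $j\ne2$. Applying (A.3) to $\{1,j\},\{2,i\}$ and then to $\{1,2\},\{3,j\}$ yields
$$
m_{13}\,m_{12}\,m_{ij}=m_{13}\,m_{1i}\,m_{2j}=m_{1i}\,m_{1j}\,m_{23}.
$$
Therefore $m_{ij}=m_{1i}m_{1j}/x_1^2=x_ix_j$. ∎

**Proof of Proposition 1(a).** Let $A'$ match $A$, and suppose that $\mathbf a'\ne\pm\mathbf a$. By (2.2), the matrix $E=\mathbf a\mathbf a^T-\mathbf a'\mathbf a'^T$ is block diagonal, with one block $E_g$ for each testlet. By Lemma 1, each $\mathbf a_g$ lies in the column space of $E_g$. So $\operatorname{rank}E_g\ge1$ for $g\in\mathcal H_1$.

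For $g\in\mathcal H_2$, the rank is at least two. Otherwise the symmetric matrix $E_g$ would equal $t\,\mathbf a_g\mathbf a_g^T$ with $t\ne0$. By (2.3), $\mathbf b_g'$ would then solve (A.1), contrary to Lemma 2(a). Consequently
$$
3\le|\mathcal H_1|+|\mathcal H_2|\le\sum_g\operatorname{rank}E_g=\operatorname{rank}E\le2.
$$
This contradiction shows that $\mathbf a'=\pm\mathbf a$.

Now (2.3) says that $\mathbf b_g\mathbf b_g^T-\mathbf b_g'\mathbf b_g'^T$ is diagonal. A diagonal matrix whose column space contains $\mathbf b_g$ has rank at least $|\mathcal Q_g|\ge3$. Lemma 1 therefore forces $\mathbf b_g'=\pm\mathbf b_g$. ∎

**Proof of Proposition 1(b).** In each construction, the loadings not mentioned stay fixed.

*Rescaling items.* Suppose that $|\mathcal Q_g|\le2$ for some $g$. If $\mathcal Q_g$ consists of two items $i,j$, replace $(b_i,b_j)$ by $(cb_i,b_j/c)$ with $c\ne1$ near $1$. If $\mathcal Q_g\subseteq\{i\}$ for some $i\in\mathcal B_g$, change $b_i$ slightly. Neither change affects a product in (2.2) or (2.3).

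We may now assume that $|\mathcal Q_g|\ge3$ for every $g$. Since (P) fails, either $|\mathcal H_1|\le1$, or $|\mathcal H_1|=2$ and $\mathcal H_2=\emptyset$.

*Rotating one testlet.* If $|\mathcal H_1|\le1$, choose $g$ such that $\mathbf a$ vanishes outside $\mathcal B_g$. Rotate all rows of $\bar A_g$ through the same small nonzero angle. This changes $\bar A_g$, which is nonzero. It preserves the inner products in (2.3), and both sides of (2.2) remain zero.

*Rescaling two testlets.* If $\mathcal H_1=\{g,h\}$ and $\mathcal H_2=\emptyset$, take $c\ne1$ near $1$ and use Lemma 2(b) to set
$$
\mathbf a_g'=c\,\mathbf a_g,\qquad \mathbf a_h'=c^{-1}\mathbf a_h,\qquad
\mathbf b_g'=\mathbf x_g(1-c^2),\qquad \mathbf b_h'=\mathbf x_h(1-c^{-2}).
$$
Equation (2.2) holds because $\mathbf a$ vanishes outside these two testlets. Within each of them, (2.3) is (A.1). Finally, $A'\ne A$ because $\mathbf a_g\ne\mathbf 0$, and $A'\to A$ as $c\to1$. ∎

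**Proof of Theorem 1.** Two parameter values give the same normal distribution exactly when $\mathbf d'=\mathbf d$, $A'$ matches $A$, and
$$
\Lambda'=\Lambda+AA^T-A'A'^T. \tag{A.4}
$$
If (P) holds, Proposition 1(a) and the sign convention give $A'=A$, and hence $\Lambda'=\Lambda$.

If (P) fails, take $A'$ from Proposition 1(b). When it is close enough to $A$, it is none of the finitely many column sign changes of $A$, and the diagonal matrix (A.4) has positive diagonal. Flip columns of $A'$ to meet the sign convention. This preserves $A'A'^T$, and the result still differs from $A$. It therefore gives a second parameter value with the same distribution. ∎

**Proof of Theorem 2.** Put $s_j=(1+a_j^2+b_j^2)^{1/2}$ and $\tau_j=d_j/s_j$, and obtain $\tilde A$ by dividing row $j$ of $A$ by $s_j$. This preserves the sign convention and the sets $\mathcal Q_g,\mathcal H_1,\mathcal H_2$. The map $(A,\mathbf d)\mapsto(\tilde A,\boldsymbol\tau)$ is a bijection onto the parameter values whose loading rows all have norm less than one. Its inverse is given by $s_j=(1-\tilde a_j^2-\tilde b_j^2)^{-1/2}$.

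With standard normal errors $\epsilon_j$, independent of each other and of the factors, (3.1) can be written as
$$
Y_j=\mathbf 1\{Z_j\le\tau_j\},\qquad Z_j=(\epsilon_j-a_j\eta_0-b_j\eta_g)/s_j.
$$
The vector $Z$ is centered normal with unit variances. Its correlations $\rho_{ij}\in(-1,1)$ are the off-diagonal entries of $\tilde A\tilde A^T$. So $\boldsymbol\tau$ and these entries determine the distribution of $Y$.

Conversely, $P(Y_j=1)=\Phi(\tau_j)$ determines $\tau_j$. Then $P(Y_i=Y_j=1)$ determines $\rho_{ij}$, because its derivative in $\rho_{ij}$ is the bivariate normal density at $(\tau_i,\tau_j)$, which is positive (Plackett, 1954).

Thus two parameter values give the same distribution exactly when $\boldsymbol\tau'=\boldsymbol\tau$ and $\tilde A'$ matches $\tilde A$. Apply Proposition 1 to $\tilde A$, treating signs as in the proof of Theorem 1. The matrices from part (b) are admissible, since a small enough perturbation keeps all row norms below one. ∎
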